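# Routing Among Overlapping Experts: An Exact Computational Threshold for Learning to Defer

Claude

*Autonomous unpublished manuscript*

## Abstract

A router for multiple experts is trained by checking which experts are correct on each input and minimizing a surrogate loss. The known realizable consistency guarantee for convex two-stage surrogates with many experts requires that at most one expert be correct on each input. We determine what is needed when up to $m$ of the $n_e$ experts can be correct at once.

Suppose that a linear router with inverse-polynomial margin makes no error, and that the expert it selects is the only correct one with constant conditional probability. For every fixed $m$, evaluating $m$ experts per training input suffices for polynomial-time learning, through a convex surrogate of degree $m$ in the costs. Our main result is that $m$ evaluations are also necessary. Under the subexponential hardness of Learning with Errors, no polynomial-time learner that evaluates $m-1$ adaptively chosen experts per input exceeds accuracy $n_e^{-0.9}$, whatever the form of its router.

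The same bound holds unconditionally for bounded-precision gradient methods on the population risk of any surrogate of degree less than $m$. In particular, surrogates that are affine in the costs fail in this sense as soon as two experts can be correct together, even when they are realizable consistent. One evaluation per input suffices statistically, so the threshold is purely computational.

## 1. Introduction

A system with access to several pre-trained models or human specialists must decide which of them should handle each input. Their competences usually overlap, so that more than one expert may answer correctly. Finding out which experts are correct is also expensive, since each check requires running a model or consulting a person.

How many experts must be checked on each training input? Which surrogate losses turn these checks into an accurate router in reasonable time?

Work on *learning to defer* has approached the second question through consistency (Mozannar & Sontag, 2020; Verma et al., 2023; Mao et al., 2023). A surrogate is *realizable consistent* if its minimizers make no error whenever the hypothesis set contains a perfect router (Long & Servedio, 2013; Mozannar et al., 2023). Mao, Mohri and Zhong (2025) obtained such surrogates for multiple experts. Their single-stage losses are non-convex. Their two-stage family contains a convex loss, but its guarantee for more than two experts (their Theorem 4.3) assumes that at most one expert is correct on each input. They list overlapping domains of expertise and unavailable expert predictions as directions for future work.

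All of these surrogates are affine in the experts' costs. Their risks depend on each expert's accuracy given the input, and ignore which experts are correct *together*. This seems harmless, because the deferral loss is itself affine in the costs. Can the restriction to one correct expert then be removed by a better loss or a richer model?

We show that it cannot. Joint correctness plays no role in the objective, yet an efficient learner has to observe it, and to an order exactly equal to the overlap.

In Section 3, we give a convex surrogate of degree $m$ in the costs and minimize it with $m$ evaluations per input. This direction is a short inclusion–exclusion argument. In Section 4, we state the matching lower bounds, which are our main contribution. They cover arbitrary learners (Section 4.1), surrogates of low degree (Section 4.2), and the single-stage scenario (Section 4.3). In Section 5, we construct the hard distributions. The new ingredient is a conservation lemma that moves all the errors of a cryptographic construction into correlations of order $m$ among the experts.

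Table 1 places the result among earlier ones, and Appendix A discusses related work. Proofs are in Appendices B and C.

**Table 1.** Results on linear routing and on the classification problems it contains.

| Work | Realizable | Overlap | Conclusion |
|---|---|---|---|
| Mao et al. (2025), two-stage | Yes | $1$ | Consistent convex surrogate |
| Diakonikolas et al. (2022; 2025) | No | $1$ | Hardness caused by label noise |
| Klivans & Sherstov (2009); Tiegel (2024) | Yes | Unbounded | Hard even if all experts are evaluated |
| This paper | Yes | Any fixed $m$ | Easy with $m$ evaluations, hard with $m-1$ |

## 2. Preliminaries

**Two-stage multiple-expert deferral.** There are $n_e$ experts. The router sees a feature vector $x\in\mathbb R^N$ with $\|x\|\le 1$. The experts may use information that is absent from $x$, so the set $S\subseteq[n_e]$ of correct experts is random given $x$. The cost of expert $j$ is $c_j=1_{j\notin S}$.

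A scoring function $r$ sends $x$ to $\mathsf r(x)=\operatorname{argmax}_j r(x,j)$. Its deferral error is $\mathcal E(r)=\mathbb P[\mathsf r(x)\notin S]$, and its accuracy is $1-\mathcal E(r)$. A linear router has the form $r_W(x,j)=\langle w_j,x\rangle$.

**Definition 2.1.** Let $1\le m\le n_e$. A distribution of $(x,S)$ belongs to $\mathfrak F(m,\rho,\delta)$ if there is a matrix $W^*$ with $\|W^*\|_F\le1$ whose selected expert $j^*(x)$ satisfies, almost surely:

1. *Realizability with margin:* $j^*(x)\in S$, and $\langle w^*_{j^*(x)}-w^*_j,x\rangle\ge\rho$ for all $j\ne j^*(x)$.
2. *Overlap at most $m$:* $|S|\le m$.
3. *Exclusivity:* $\mathbb P[S=\{j^*(x)\}\mid x]\ge\delta$.

For $m=1$, exclusivity holds automatically. In general, it implies that every other expert has conditional cost at least $\delta$, which is the Massart case of the low-noise assumption of Mao et al. (2025).

**Evaluation budget.** We limit the number of costs that a learner may observe on one input.

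**Definition 2.2.** A learner has *budget $q$* if it proceeds in rounds of the following kind. A fresh pair $(x,S)$ is drawn, the learner sees $x$, and it observes $c_j$ for at most $q$ adaptively chosen experts. At the end it outputs a router of any form. Its running time includes the time needed to evaluate that router.

Without a time limit, budget one is enough. The learner can evaluate a uniformly random expert in each round and return any linear router that never selects an expert observed to be wrong. A router of error $\epsilon$ is refuted with probability $\epsilon/n_e$ per round, so $\mathrm{poly}(N,n_e,1/\epsilon)$ rounds suffice by the usual VC bound.

**Surrogate losses and their degree.** A surrogate $\mathsf L(r,x,c)$ has risk $\mathcal E_{\mathsf L}(r)=\mathbb E[\mathsf L(r,x,c)]$. It has *degree $q$* if it is a polynomial of degree at most $q$ in $c$ for each $(r,x)$. We model access to such risks and their gradients by statistical queries (Kearns, 1998).

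**Definition 2.3.** A *statistical query of degree $q$* is a function $g\colon\mathbb R^N\times\{0,1\}^{n_e}\to[-1,1]$ that is a polynomial of degree at most $q$ in $c$ for each $x$. An oracle of tolerance $\eta$ answers with any number within $\eta$ of $\mathbb E[g(x,c)]$.

**Learning with Errors.** An LWE sample with secret $s\in\{\pm1\}^n$ is a pair $(a,b)$. Here $a$ is uniform on $(\mathbb R/\mathbb Z)^n$ and $b=\langle s,a\rangle+\xi \bmod 1$, where $\xi$ is a centered Gaussian of standard deviation $n^{-2}$.

**Assumption 2.4.** For every $\beta<1$, every algorithm running in time $2^{O(n^\beta)}$ has advantage $n^{-\omega(1)}$ in distinguishing LWE samples with a common uniformly random secret from uniformly random pairs.

This follows from the subexponential hardness of standard LWE (Regev, 2009); see Assumption 2.4 and Lemma 2.5 of Diakonikolas et al. (2022). As they do, we describe reductions over the real numbers. Throughout, $m$ is fixed and asymptotic notation may hide constants depending on $m$.

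## 3. Routing with $m$ Evaluations

### 3.1. A Surrogate Loss of Degree $m$

Let $\ell(r,x,j)=\max_i\{1_{i\ne j}+r(x,i)-r(x,j)\}$ be the multi-class hinge loss. Define

$$
\mathsf L_m(r,x,c)=\sum_{j=1}^{n_e}\omega_j(c)\,\ell(r,x,j),\qquad
\omega_j(c)=\sum_{U\ni j,\ |U|\le m}(-1)^{|U|-1}\prod_{i\in U}(1-c_i).
$$

When exactly one expert is correct, these weights agree with those of the two-stage surrogate of Mao et al. (2025).

**Theorem 3.1.** For every distribution in $\mathfrak F(m,\rho,\delta)$, we have $\omega_j(c)=1_{S=\{j\}}$ almost surely. The risk $\mathcal E_{\mathsf L_m}$ is convex and vanishes at $r_{W^*/\rho}$. Moreover, $\mathcal E(r)\le\mathcal E_{\mathsf L_m}(r)/\delta$ for every $r$.

### 3.2. An Efficient Algorithm

Each monomial of $\mathsf L_m$ involves at most $m$ costs. Evaluating $m$ random experts therefore gives an unbiased subgradient.

**Theorem 3.2.** There is a learner with budget $m$ that, on every distribution in $\mathfrak F(m,\rho,\delta)$, uses $T$ rounds and time $\mathrm{poly}(N,n_e,T)$ and returns a linear router $\hat r$ with

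$$
\mathbb E[\mathcal E(\hat r)]\le\frac{3\,n_e^{m}}{\delta\rho\sqrt T}.
$$

### 3.3. The Role of Exclusivity

Removing exclusivity from Theorem 3.2 would give an efficient algorithm for intersections of two halfspaces. Indeed, take three experts with scores $0$, $-\langle w,x\rangle$ and $-\langle w',x\rangle$. Let $S=\{1\}$ inside the intersection and $S=\{2,3\}$ outside it. No polynomial-time algorithm is known for this problem (Alman et al., 2026; Lu, 2026).

Even without exclusivity, budget $m$ gives access to every statistical query, and the problem reduces to a constant number of experts.

**Proposition 3.3.** Assume only that $1\le|S|\le m$ almost surely.

1. With budget $m$, the mean of any function $g(x,S)\in[-1,1]$ has a one-round unbiased estimate bounded by $(4n_e)^m$.
2. Let $n_e\ge m(m+1)$. Suppose that for each $V\subseteq[n_e]$ of size $m(m+1)$ we have a router $\mathsf r_V$ with values in $V$. These routers can be combined in polynomial time into one of error at most $\sum_V\mathbb P[S\subseteq V,\ \mathsf r_V(x)\notin S]$.

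## 4. Routing with Fewer Evaluations

Fix $m\ge2$. Section 5 constructs a constant $\delta_m>0$ and, for infinitely many $N$, a finite family of distributions

$$
\mathcal D_{\mathbf s}\in\mathfrak F(m,N^{-2},\delta_m),\qquad n_e=(\log N)^{\Theta(m)}.
$$

By Theorem 3.2, budget $m$ gives accuracy $0.99$ on each of them in time $\mathrm{poly}(N)$. Random routing has accuracy at least $1/n_e$. In the next two theorems, $\mathbf s$ is uniformly random and $N$ is sufficiently large.

### 4.1. Arbitrary Learners

**Theorem 4.1.** Suppose that Assumption 2.4 holds, and let $\kappa>0$. Every learner with budget $m-1$ and running time at most $\exp((\log N)^{2-\kappa})$ has expected accuracy at most $n_e^{-0.9}$ on $\mathcal D_{\mathbf s}$.

Thus, the least budget that permits polynomial-time learning of $\mathfrak F(m,\rho,\delta)$ is exactly $m$. Removing a single evaluation takes the achievable accuracy from nearly one to nearly that of random routing.

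### 4.2. Surrogate Losses of Low Degree

The next result needs no computational assumption.

**Theorem 4.2.** Let $\kappa>0$ and $\Theta=\exp((\log N)^{2-\kappa})$. There is an oracle of tolerance $1/\Theta$ for each $\mathcal D_{\mathbf s}$ such that every algorithm making at most $\Theta$ statistical queries of degree $m-1$ has expected accuracy at most $n_e^{-0.9}$.

Consider any surrogate of degree $m-1$ and any model with polynomially many parameters, such that the partial derivatives of the loss are polynomially bounded. Each coordinate of the gradient of the risk is a rescaled query of degree $m-1$. Theorem 4.2 therefore applies to polynomially many steps of any method that uses these gradients with inverse-polynomial tolerance. It does not cover exact single-example gradients computed from the whole cost vector, since those may reveal $S$.

For example, the loss $\sum_jc_j\,\mathrm{softmax}_j(r(x,\cdot))$ has degree one. Its risk tends to zero along multiples of $W^*$ and is at least $\mathcal E(r)/n_e$. It is thus realizable consistent on $\mathfrak F(m,\rho,\delta)$ for every $m$. Yet already for $m=2$, no method of the kind above can find a useful router from its gradients.

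### 4.3. Single-Stage Scenario

Both lower bounds extend to a learner that may also predict the label itself. Add a label $y$ that is uniform on $n_e$ classes and independent of $(x,S)$. Let expert $j$ predict $y$ if $j\in S$, and $y+1 \bmod n_e$ otherwise.

In our construction, the selected expert has a positive score and all others have negative scores (Lemma 5.3). Giving score zero to every class therefore preserves realizability. The label can be simulated, and a direct prediction is correct with probability $1/n_e$. Hence the accuracy is at most $n_e^{-0.9}+1/n_e$. This covers the single-stage surrogates of Mao et al. (2025), which have degree one.

## 5. The Hard Distributions

Let $n$ be a large even integer, and set

$$
K=n^{10m},\quad n_e=(n+m)K,\quad d=\big\lceil\sqrt{n\ln(10K)}\,\big\rceil,\quad \Delta=4d+2,\quad N=n_e(n+1)^{\Delta}.
$$

Then $\log N=n^{1/2+o(1)}$. Divide the experts into *layers* $I_1,\dots,I_{n+m}$ of size $K$.

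Each expert $j$ owns a secret $s_j\in\{\pm1\}^n$ and a *block* $z_j\in Z=[-\frac12,\frac12)^n$ of the input. We write $\mathbf s=(s_j)_j$, and $\mathcal U$ for the uniform distribution on $Z$. The features are

$$
x=n_e^{-1/2}\big(\Phi(z_1),\dots,\Phi(z_{n_e})\big),\qquad \Phi(z)=\big((1,z)/\sqrt n\big)^{\otimes\Delta}.
$$

They have norm at most one and determine the blocks.

### 5.1. A Single Block

The first lemma is a simplified form of the construction of Diakonikolas et al. (2022).

**Lemma 5.1.** For each $s\in\{\pm1\}^n$ there are distributions $A_s,B_s$ on $Z$, a set $\mathcal C_s\subseteq Z$, and a function $\tau_s\colon Z\to[0,16n]$ with the following properties.

- **(a)** $A_s=A_s|_{\mathcal C_s}+\tau_sB_s$, where $A_s|_{\mathcal C_s}$ is the unnormalized restriction, and $B_s(\tau_s>0)\le1/K$. Given $s$, one can sample both distributions, test membership in $\mathcal C_s$, and evaluate $\tau_s$ in polynomial time.
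- **(b)** Some unit vector $v_s$ satisfies $\langle v_s,\Phi(z)\rangle\ge n^{-2\Delta}$ on $\mathcal C_s$, and $\langle v_s,\Phi(z)\rangle\le-n^{-2\Delta}$ almost surely under $B_s$.
- **(c)** Under Assumption 2.4, for random $s$ and every $\beta<1$, algorithms running in time $2^{O(n^\beta)}$ distinguish sample access to $(A_s,B_s)$ from sample access to $(\mathcal U,\mathcal U)$ with advantage $n^{-\omega(1)}$.
- **(d)** For every $f\colon Z\to[-1,1]$, we have $\mathbb E_s|\mathbb E_{A_s}f-\mathbb E_{\mathcal U}f|=O(n2^{-n/2})$, and likewise for $B_s$.

The lemma suggests the following attempt. Choose a set $S$ of $m$ experts at random, and draw all blocks from $B$. Then *plant* a member $j$ of $S$ by drawing its block from $A$ instead, which an efficient learner cannot detect. If the block lands in $\mathcal C_{s_j}$, a linear router selects $j$ and is correct. If not, plant the next member.

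The difficulty is that all $m$ attempts can fail. Keeping those examples destroys realizability, discarding them can leak the secrets, and adding another expert increases the overlap.

The way out is that a failed block is also a possible draw from $B$, with likelihood ratio $\tau_s$. The weight of $m$ failures is then a product of $m$ measures of very small mass, and a statistic of $m-1$ experts must sum over at least one of them. Its effect on such statistics is small enough to be reproduced by adjusting the sets used in later layers.

### 5.2. A Conservation Lemma

For signed measures $\mu,\nu$ on the subsets of $[n_e]$, let $\mu\nu$ be the image of $\mu\otimes\nu$ under set union. This product is commutative and associative. Its unit $1$ is the point mass at $\emptyset$, and $[j]$ denotes the point mass at $\{j\}$.

The *marginal* of $\mu$ at $U$ is $\hat\mu(U)=\mu(\{S:S\supseteq U\})$, and its *order* is $|U|$. In particular, $\hat\mu(\emptyset)$ is the total mass.

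Call $\tau\in[0,16n]^{n_e}$ *admissible* if it has at most $n$ non-zero entries in each layer. Put

$$
\varphi_\ell=\frac1K\sum_{j\in I_\ell}[j],\qquad p_\ell=\frac1K\sum_{j\in I_\ell}\tau_j[j].
$$

The measure $\varphi_\ell$ describes a planting attempt in layer $\ell$, and $p_\ell$ describes its failure. The measure $M_\ell$ below specifies which other experts are correct when the attempt succeeds.

**Lemma 5.2.** There is a constant $\delta_m>0$ such that the following holds for large $n$. For each admissible $\tau$, one can compute in polynomial time non-negative measures $M_1(\tau),\dots,M_n(\tau)$ with these properties.

- **(a)** $M_\ell$ is supported on sets of size at most $m-1$. It depends only on the entries of $\tau$ in layers before $\ell$.
- **(b)** $0<\hat M_\ell(\emptyset)=O(2^{-\ell})$ and $M_\ell(\{\emptyset\})\ge\delta_m\hat M_\ell(\emptyset)$.
- **(c)** The measure $G=\sum_{\ell\le n}\varphi_\ell M_\ell(0)$ has mass at least $2$, and $\hat G(\{j\})=O(1/K)$ for all $j$.
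- **(d)** Every marginal of order at most $m-1$ of $\sum_{\ell\le n}(\varphi_\ell-p_\ell)M_\ell(\tau)-G$ has absolute value $O(2^{-n})$.

### 5.3. The Construction

Given blocks $z=(z_j)_j$, start from the vector $(\tau_{s_j}(z_j))_j$ and set to zero every layer with more than $n$ non-zero entries. Call the resulting admissible vector $\tau(z)$. Let $\mathcal D_{\mathbf s}$ be the normalization of the following measure on pairs $(z,S)$:

$$
\sum_{\ell\le n}\sum_{j\in I_\ell}\frac1K\Big(A_{s_j}|_{\mathcal C_{s_j}}\otimes\bigotimes_{i\ne j}B_{s_i}\Big)(dz)\;\;[j]\,M_\ell(\tau(z)).\tag{1}
$$

Let $\mathcal D_0$ be the normalization of $\mathcal U^{\otimes n_e}\otimes G$. Under $\mathcal D_0$, the set $S$ is independent of the input, so every router has accuracy $O(1/K)$.

**Lemma 5.3.** Every $\mathcal D_{\mathbf s}$ belongs to $\mathfrak F(m,N^{-2},\delta_m)$. The perfect router gives a positive score to $j^*(x)$ and negative scores to all other experts.

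A *view oracle* takes a set $Q$ of $m-1$ experts and returns $(z,S\cap Q)$ for a fresh pair $(z,S)$.

**Lemma 5.4.** Let $\mathbf s$ be uniformly random.

- **(a)** Under Assumption 2.4, for every $\beta<1$, algorithms running in time $2^{O(n^\beta)}$ distinguish the view oracles of $\mathcal D_{\mathbf s}$ and $\mathcal D_0$ with advantage $n^{-\omega(1)}$.
- **(b)** Every statistical query $g$ of degree $m-1$ satisfies $\mathbb E_{\mathbf s}|\mathbb E_{\mathcal D_{\mathbf s}}g-\mathbb E_{\mathcal D_0}g|\le2^{-n/3}$.

Theorems 4.1 and 4.2 follow from this lemma (Appendix C.5).

## 6. Future Work

Our lower bounds are quasi-polynomial, and we do not know the best running time at budget $m-1$. Our constant $\delta_m=m^{-O(m^2)}$ is small, so a smaller budget may suffice when exclusivity is close to one. We also leave open the complexity of routing without exclusivity when all costs are observed. By Proposition 3.3, that question concerns only a constant number of experts.

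## 7. Conclusion

For realizable linear routing with exclusivity, the number of experts that an efficient learner must evaluate on each input equals the number that can be correct at once. The same number is the least degree of a surrogate whose population gradients suffice for efficient learning. The assumption of a single correct expert is therefore the exact limit of efficient learning with surrogates that are affine in the costs.

## A. Related work

Mozannar et al. (2023) proved that finding an accurate linear classifier–rejector pair is NP-hard in the realizable case. That result restricts the form of the output, whereas ours does not. Liu et al. (2026) and Montreuil et al. (2026) study the shortcomings of existing multiple-expert surrogates and propose alternatives. DeSalvo et al. (2025) give algorithms that reduce the number of expert evaluations during training.

With all costs observed, realizable routing is close to learning from partial labels (Cour et al., 2011; Liu & Dietterich, 2014). Exclusivity is a stronger form of the small-ambiguity condition used there. With budget one, routing is a contextual bandit problem with sparse rewards. Erez et al. (2026) and Hanneke et al. (2026) study the sample complexity of problems of this kind, while our threshold concerns running time.

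An intersection of $h$ halfspaces is a realizable routing problem with $h+1$ experts and overlap $h$. The lower bounds of Klivans and Sherstov (2009) and Tiegel (2024) are superpolynomial only when $h$ is unbounded. They also hold with all costs observed, so they do not separate budgets.

The closest techniques come from learning with label noise. Diakonikolas and Kane (2022) used periodic distributions along a hidden direction that are disjoint near the center and overlap in the tails. Diakonikolas et al. (2022) generated such distributions from LWE by rejection sampling with varying periods, and Diakonikolas et al. (2025) used related ones for multi-class noise. Lemma 5.1 and the polynomial feature map follow these works. Their instances have non-zero optimal error, and Lemma 5.2 is what removes that error at bounded overlap. The fact that low-order intersections do not determine an inclusion–exclusion sum is classical (Linial & Nisan, 1990).

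## B. Routing with $m$ evaluations: proofs

### B.1. Proof of Theorem 3.1

If $j\notin S$, then $\omega_j=0$. If $j\in S$, every subset of $S$ has size at most $m$, so

$$
\omega_j=\sum_{V\subseteq S\setminus\{j\}}(-1)^{|V|}=1_{S=\{j\}}.
$$

Since $j^*(x)\in S$, it follows that

$$
\mathcal E_{\mathsf L_m}(r)=\mathbb E\big[\mathbb P[S=\{j^*(x)\}\mid x]\;\ell(r,x,j^*(x))\big].
$$

This is convex in $r$, and the margin condition makes it zero at $r_{W^*/\rho}$. Finally, $\ell(r,x,j)\ge1_{\mathsf r(x)\ne j}$, so $\mathcal E_{\mathsf L_m}(r)\ge\delta\,\mathbb P[\mathsf r(x)\ne j^*(x)]\ge\delta\,\mathcal E(r)$. ∎

### B.2. Proof of Theorem 3.2

In each round, evaluate a uniformly random set $Q$ of $m$ experts and put

$$
\tilde\omega_j=\sum_{U:\ j\in U\subseteq Q\cap S}\frac{(-1)^{|U|-1}}{\pi_{|U|}},\qquad \pi_u=\binom{n_e-u}{m-u}\Big/\binom{n_e}{m}.
$$

Since $\pi_{|U|}=\mathbb P[U\subseteq Q]$, we have $\mathbb E_Q[\tilde\omega_j]=\omega_j$. Also, $\sum_j|\tilde\omega_j|\le m2^{m-1}\binom{n_e}m\le2n_e^m$. The hinge loss has subgradients in $W$ of norm at most $\sqrt2$. We thus obtain an unbiased subgradient of $W\mapsto\mathcal E_{\mathsf L_m}(r_W)$ of norm at most $\Gamma=3n_e^m$.

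Run stochastic subgradient descent from zero with step size $1/(\rho\Gamma\sqrt T)$, and return the average iterate. Its expected risk exceeds that of any point of norm at most $1/\rho$ by at most $\Gamma/(\rho\sqrt T)$ (Shalev-Shwartz & Ben-David, 2014, Theorem 14.8). Compare with $W^*/\rho$ and apply Theorem 3.1. ∎

### B.3. Proof of Proposition 3.3

For the first claim, Möbius inversion gives $g(x,S)=\sum_{U\subseteq S}g_U(x)$ with $|g_U|\le2^{|U|}$. With $Q$ as in B.2, the sum $\sum_{U\subseteq Q\cap S}g_U(x)/\pi_{|U|}$ is unbiased and bounded by $(4n_e)^m$.

For the second claim, call a non-empty set $U$ of size at most $m$ a *candidate* at $x$ if $\mathsf r_V(x)\in U$ for all $V\supseteq U$. Any $m+1$ candidates lie in a common set $V$, so they share the element $\mathsf r_V(x)$.

It follows that all candidates share an element. Otherwise, take one candidate and, for each of its elements, a candidate omitting that element. These at most $m+1$ sets would have empty intersection.

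Route $x$ to a common element, or arbitrarily if there is no candidate. If $\mathsf r_V(x)\in S$ for all $V\supseteq S$, then $S$ is a candidate and the choice is correct. A union bound completes the proof. ∎

## C. Routing with fewer evaluations: proofs

### C.1. Proof of Lemma 5.1

Let $\nu=1/(32n)$. Condition the LWE noise on $|\xi|\le\nu$, which changes each sample by $e^{-\Omega(n^2)}$ in total variation. Represent $a$ in $Z$, and let $\|b\|_{\mathbb T}$ be the distance from $b$ to the nearest integer. With $u=1-1/n$, define two samplers:

- $A_s$: draw $(a,b)$ until $\|b\|_{\mathbb T}\le\nu$, and return $z=a$.
- $B_s$: draw $(a,b)$ until $a\in uZ$ and $\|b\|_{\mathbb T}\ge(d+\frac12)/n$, and return $z=a/u$.

The marginal law of $b$ is uniform. The first sampler therefore accepts with probability $2\nu=1/(16n)$. The second accepts with probability at least $u^n-(2d+1)/n\ge1/5$.

Write $t=\langle s,z\rangle$. The densities with respect to $\mathcal U$ are

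$$
f_A(z)=16n\,\mathbb P_\xi\big[\|t+\xi\|_{\mathbb T}\le\nu\big],\qquad f_B(z)=\alpha^{-1}\,\mathbb P_\xi\big[\|ut+\xi\|_{\mathbb T}\ge(d+\tfrac12)/n\big],
$$

where $\alpha\in[1/5,1]$ is a normalizing constant. The density $f_A$ vanishes unless $t$ is within $2\nu$ of an integer.

Suppose that $t=i+\theta$, with $i$ an integer and $|\theta|\le1/(4n)$. Then $|i|\le n/2$ and $ut+\xi\equiv-i/n+u\theta+\xi \pmod 1$, where $|u\theta+\xi|<1/(2n)$. At such points,

$$
f_B(z)=0\ \text{ if }|i|\le d,\qquad f_B(z)=1/\alpha\ \text{ if }|i|>d.\tag{2}
$$

**(a)** Let $\mathcal C_s$ be the set where $t$ is within $2\nu$ of an integer in $[-d,d]$. Put $\tau_s=0$ on $\mathcal C_s$ and $\tau_s=\alpha f_A$ elsewhere. The decomposition of $A_s$ follows from (2). If $\tau_s(z)>0$, then $|t|>d$. Since $f_B\le5$, Hoeffding's inequality gives $B_s(\tau_s>0)\le10e^{-2d^2/n}\le1/K$.

The function $\tau_s$ is given by Gaussian integrals of piecewise polynomials, and can be evaluated to $n^2$ bits in polynomial time. The measures in C.2 are $2^{O(n)}$-Lipschitz in admissible $\tau$. Rounding $\tau_s$ down to this precision changes the samplers in C.4 by $2^{-\Omega(n^2)}$, and we ignore it from now on.

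**(b)** Let

$$
P(t)=-\prod_{|i|\le d}\big((t-i)^2-(8n)^{-2}\big).
$$

A factor with $|t-i|\ge\frac12$ is at least $\frac15$, and at most one factor has $|t-i|<\frac12$. On $\mathcal C_s$, that factor is at most $-3/(256n^2)$. Under $B_s$, if it exists, it is at least $3/(64n^2)$ by (2). Hence $P(t)$ is positive on $\mathcal C_s$ and negative under $B_s$, with $|P(t)|\ge5^{-2d}/(100n^2)$ in both cases.

As a function of $z$, $P(t)$ is a product of $\Delta$ linear forms in $(1,z)/\sqrt n$, each of norm at most $n^{3/2}$. So $P(t)=\langle v,\Phi(z)\rangle$ for some $v$ with $\|v\|\le n^{3\Delta/2}$. Take $v_s=v/\|v\|$, and note that $n^{\Delta/2}\ge100n^25^{2d}$ for large $n$.

**(c)** The samplers do not use $s$. When fed uniformly random pairs, both return $\mathcal U$. Capping each at $n^3$ trials introduces an error of $e^{-\Omega(n^2)}$ per sample. The claim follows from Assumption 2.4.

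**(d)** Each sampler accepts $a$ with probability $1_{a\in u'Z}\,\chi(\langle s,a\rangle)$. Here $u'\in\{1,u\}$, and $\chi$ is a $1$-periodic function with values in $[0,1]$ that does not depend on $s$. Let

$$
\bar f(a)=1_{a\in u'Z}\big(f(a/u')-\mathbb E_{\mathcal U}f\big).
$$

This function has mean zero and is bounded by $2$. The difference to be bounded is $\mathbb E_a[\bar f(a)\chi(\langle s,a\rangle)]$ divided by the acceptance probability, which is at least $1/(16n)$.

After subtracting its mean, $a\mapsto\chi(\langle s,a\rangle)$ has Fourier support in the non-zero integer multiples of $s$. As $s$ ranges over the secrets with a given first coordinate, these centered functions are therefore orthogonal, and they have norm at most one. Bessel's inequality gives

$$
\sum_s\big(\mathbb E_a[\bar f(a)\chi(\langle s,a\rangle)]\big)^2\le8.
$$

The Cauchy–Schwarz inequality completes the proof. ∎

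### C.2. Proof of Lemma 5.2

Put $q=m-1$, $\lambda=(3m)^m$ and $\zeta=16n^2/K$. Inequalities and absolute values of measures are understood set by set. Note that $|\mu\nu|\le|\mu|\,|\nu|$.

**Step 1: low-order marginals.** Let $e_j=[j]-1$ and $e_U=\prod_{j\in U}e_j$. The point mass at $S$ is $\prod_{j\in S}(1+e_j)$, so every measure has the expansion $\mu=\sum_U\hat\mu(U)e_U$. Since $e_j^2=-e_j$, the span of the $e_U$ with $|U|>q$ is an ideal.

Write $\mu\equiv\nu$ if all marginals of order at most $q$ agree. By the last remark, this relation is preserved by multiplication. Define

$$
\|\mu\|=\max_{|U|\le q}K^{|U|}|\hat\mu(U)|,\qquad \Pi\mu=\sum_{|U|\le q}\hat\mu(U)e_U.
$$

Then $\Pi\mu\equiv\mu$, and $\Pi\mu$ is supported on sets of size at most $q$. For $i\le n$, define the probability measure

$$
J_i=\frac13\Big(1+\frac1{n_e}\sum_{j=1}^{n_e}[j]+\frac1m\sum_{t=1}^m\varphi_{i+t}\Big).
$$

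For $|V|\le q$, we have $J_i^q(\{V\})\ge3^{-q}n_e^{-|V|}$. On the other hand,

$$
|\Pi\mu(\{V\})|\le\|\mu\|\sum_{v=0}^{q-|V|}n_e^{v}K^{-|V|-v}\le m(n+m)^q\|\mu\|\,n_e^{-|V|}.
$$

Consequently, for every $i\le n$,

$$
|\Pi\mu|\le O(n^q)\,\|\mu\|\,J_i^q.\tag{3}
$$

**Step 2: products of small measures.** Call $\mu$ *small* if it is supported on sets of size at most one, $|\hat\mu(\emptyset)|\le\zeta$, and $|\hat\mu(\{j\})|\le16n/K$ for all $j$. The measures $p_\ell$, $J_i-\varphi_\ell$ and $\psi_\ell:=1-\varphi_\ell+p_\ell$ are small.

We claim that a product of $h\ge m$ small measures satisfies

$$
\|\mu_1\cdots\mu_h\|\le(16mn)^q(m\zeta)^{h-q}.\tag{4}
$$

To see this, expand each factor in $1$ and the $e_j$. For $|U|\le q$, the coefficient of $e_U$ is a signed sum over the maps $[h]\to U\cup\{0\}$ whose image contains $U$. There are at most $m^h$ such maps. In each term, choose one factor for each element of $U$ and bound it by $16n/K$. Bound all remaining factors by $\zeta$, which is at least $16n/K$. Each term is then at most $(16n/K)^{|U|}\zeta^{h-|U|}$ in absolute value, and (4) follows.

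**Step 3: the first $m$ attempts.** Fix a starting layer $i\le n$. Define $R_{i,q}=\lambda^q\cdot1$ and, for $t=q-1,\dots,0$,

$$
R_{i,t}=\lambda^t(J_i-\varphi_{i+t+1})^{q-t}+\varphi_{i+t+1}R_{i,t+1}.\tag{5}
$$

The measure $R_{i,t}$ has mass $\lambda^q$ and is supported on sets of size at most $q-t$. We claim that

$$
\lambda^tJ_i^{q-t}\le R_{i,t}\le O(1)\,J_i^{q-t}.\tag{6}
$$

This is clear for $t=q$. For $t<q$, write $J=J_i$, $\varphi=\varphi_{i+t+1}$ and $v=q-t$. Both $\varphi$ and $|J-\varphi|$ are at most $3mJ$, which gives the upper bound by induction. Moreover,

$$
(J-\varphi)^v=J^v-\varphi\sum_{k=0}^{v-1}J^k(J-\varphi)^{v-1-k}\ge J^v-\lambda\,\varphi J^{v-1}.
$$

By induction, $\varphi R_{i,t+1}\ge\lambda^{t+1}\varphi J^{v-1}$. Substituting these two inequalities in (5) gives the lower bound.

Let $P_{i,t}=p_i\cdots p_{i+t-1}$, with $P_{i,0}=1$. By (5), the following sum telescopes:

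$$
\sum_{t=0}^q(\varphi_{i+t}-p_{i+t})P_{i,t}R_{i,t}=\varphi_iR_{i,0}-\Lambda_i,\qquad
\Lambda_i=\sum_{t=0}^q\lambda^tP_{i,t+1}(J_i-\varphi_{i+t+1})^{q-t}.\tag{7}
$$

Each term of $\Lambda_i$ is a constant times a product of exactly $m$ small measures.

**Step 4: later layers absorb the remainder.** For $i+m\le\ell\le n+1$, let

$$
E_{i,\ell}=\Lambda_i\,\psi_{i+m}\cdots\psi_{\ell-1}.
$$

This is a sum of $m$ bounded multiples of products of $\ell-i$ small measures. Since $\zeta=16n^{2-10m}$, (3) and (4) give, for large $n$,

$$
\|E_{i,\ell}\|\le n^{-(\ell-i-q)},\qquad |\Pi E_{i,\ell}|\le n^{-(\ell-i-q)}J_\ell^q\quad(\text{the latter for }\ell\le n).\tag{8}
$$

For $i\le\ell\le n$, define

$$
M_{i,\ell}=\begin{cases}P_{i,\ell-i}R_{i,\ell-i}&\text{if }\ell\le i+q,\\ \Pi E_{i,\ell}&\text{if }\ell\ge i+m,\end{cases}
\qquad M_\ell=\sum_{i=1}^{\ell}2^{-i}M_{i,\ell}.
$$

Property (a) holds by construction. These measures can be computed in polynomial time, since only marginals of order at most $q$ need to be stored.

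**Step 5: positivity and mass.** The terms of the first kind are non-negative by (6), and the one with $i=\ell$ contributes at least $2^{-\ell}J_\ell^q$. By (8), the terms of the second kind contribute, in absolute value, at most

$$
2^{-\ell}J_\ell^q\sum_{h\ge m}2^hn^{-(h-q)}\le2^{-\ell-1}J_\ell^q.
$$

Hence $M_\ell\ge2^{-\ell-1}J_\ell^q\ge0$, and $M_\ell(\{\emptyset\})\ge2^{-\ell-1}3^{-q}$. The mass of $M_\ell$ is at most

$$
2^{-\ell}\Big(\lambda^q\sum_{t=0}^q(2\zeta)^t+\frac12\Big)\le2^{1-\ell}\lambda^q.
$$

This proves (b) with $\delta_m=\frac14(3\lambda)^{-q}$.

When $\tau=0$, all $p_\ell$ and all $\Lambda_i$ vanish. So $G=\sum_{i\le n}2^{-i}\varphi_iR_{i,0}$, which has mass $(1-2^{-n})\lambda^q\ge2$. The upper bound in (6) gives $\hat G(\{j\})=O(1/K)$. This proves (c).

**Step 6: conservation.** Since $\varphi_\ell-p_\ell=1-\psi_\ell$, we have

$$
(\varphi_\ell-p_\ell)\,\Pi E_{i,\ell}\equiv E_{i,\ell}-E_{i,\ell+1}.
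$$

Together with (7), this gives, for $i\le n-q$,

$$
\sum_{\ell=i}^n(\varphi_\ell-p_\ell)M_{i,\ell}\equiv\varphi_iR_{i,0}-E_{i,n+1}.
$$

By (8), $\sum_{i\le n-q}2^{-i}\|E_{i,n+1}\|\le2^{-n}$. Each of the remaining $q$ values of $i$ has weight $2^{-i}=O(2^{-n})$ and involves only measures of total variation $O(1)$. Summing over $i$ with weights $2^{-i}$ proves (d). ∎

### C.3. Proof of Lemma 5.3

Let $w_j^*$ equal $v_{s_j}/\sqrt{n_e}$ on the coordinates of block $j$, and zero elsewhere. Then $\|W^*\|_F=1$, and expert $j$ has score $\langle v_{s_j},\Phi(z_j)\rangle/n_e$.

Consider the term of (1) indexed by $j\in I_\ell$. By Lemma 5.1(b), expert $j$ has score at least $n^{-2\Delta}/n_e\ge N^{-2}$, and every other score is at most $-N^{-2}$. So $j^*(x)=j$, and the terms of (1) are mutually singular.

The conditional law of $S$ given $x$ is therefore the normalization of $[j]M_\ell(\tau(z))$. By Lemma 5.2(a) and (b), the set $S$ contains $j$, has size at most $m$, and equals $\{j\}$ with probability at least $\delta_m$. ∎

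### C.4. Proof of Lemma 5.4

**Hybrids.** Put $M_\ell=0$ for $\ell>n$. For $0\le\ell\le n+m$, we use the following notation.

- $\mathsf B^\ell$ is the product distribution in which block $j$ has law $B_{s_j}$ in the first $\ell$ layers, and law $\mathcal U$ in the others.
- $\mathsf B^{\ell,j}$ is the same distribution with the law of block $j$ replaced by $A_{s_j}$.
- $\tau^\ell$ is the vector $\tau(z)$ with all layers after $\ell$ set to zero.
- $F_\ell(\tau)=\sum_{i>\ell}\varphi_iM_i(\tau)$.

Define the non-negative measures

$$
H_\ell=\sum_{i\le\ell}\sum_{j\in I_i}\frac{1_{z_j\in\mathcal C_{s_j}}}{K}\,\mathsf B^{\ell,j}(dz)\,[j]M_i(\tau^{i-1})\;+\;\mathsf B^\ell(dz)\,F_\ell(\tau^\ell).
$$

Then $H_0=\mathcal U^{\otimes n_e}\otimes G$, and $H_{n+m}$ is the measure (1).

For $\ell\ge1$, obtain $H'_\ell$ from $H_\ell$ by two changes. Drop the indicators in the terms with $i=\ell$, and replace $F_\ell(\tau^\ell)$ by $F_\ell(\tau^{\ell-1})$.

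**Claim 1.** *For all $\mathbf s$ and all $Q$ of size $m-1$, the images of $H_\ell$ and $H'_\ell$ under $(z,S)\mapsto(z,S\cap Q)$ differ by $O(2^{-n})$ in total variation.*

Let $p^\circ_\ell=\frac1K\sum_{j\in I_\ell}\tau_{s_j}(z_j)[j]$. By Lemma 5.1(a),

$$
H'_\ell-H_\ell=\mathsf B^\ell(dz)\,\big(p^\circ_\ell M_\ell(\tau^{\ell-1})+F_\ell(\tau^{\ell-1})-F_\ell(\tau^\ell)\big).
$$

Apply Lemma 5.2(d) to $\tau^{\ell-1}$ and to $\tau^\ell$, and subtract. The terms before layer $\ell$ cancel, and $M_\ell$ is the same for both vectors. So, for every $z$, the measure

$$
p_\ell M_\ell(\tau^{\ell-1})+F_\ell(\tau^{\ell-1})-F_\ell(\tau^\ell)
$$

has all marginals of order at most $m-1$ bounded by $O(2^{-n})$. By inclusion–exclusion, its image under $S\mapsto S\cap Q$ has total variation $O(2^{-n})$.

It remains to compare $p_\ell^\circ$ with $p_\ell$. They differ only if more than $n$ blocks of layer $\ell$ have $\tau_{s_j}(z_j)>0$. Under $\mathsf B^\ell$, this has probability at most $\binom K{n+1}K^{-n-1}\le1/(n+1)!$. The mass of $p^\circ_\ell M_\ell$ is always $O(n)$. This proves the claim.

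**Claim 2.** *The measure $H'_\ell$ is a sum of at most $n_e+1$ terms. Each is a product distribution on $z$ times a non-negative measure on sets, of mass $O(1)$, that depends only on the blocks and secrets of layers before $\ell$. Replacing $A_{s_j}$ and $B_{s_j}$ by $\mathcal U$ for all $j\in I_\ell$ turns $H'_\ell$ into $H_{\ell-1}$.*

The first two statements follow from the definition of $H'_\ell$ and Lemma 5.2(a) and (b). After the replacement, the terms with $i=\ell$ sum to $\mathsf B^{\ell-1}(dz)\,\varphi_\ell M_\ell(\tau^{\ell-1})$. The last statement then follows from $\varphi_\ell M_\ell+F_\ell=F_{\ell-1}$.

We make the replacement in Claim 2 one expert at a time. These replacements preserve total mass. By Claim 1 and Lemma 5.2(c), all measures in the resulting chain have mass $\hat G(\emptyset)\pm O(n2^{-n})\ge1$. The chain from (1) to $H_0$ has $n+m$ steps covered by Claim 1 and $n_e$ replacement steps.

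**(a)** Consider the replacement step for expert $j$. The reduction chooses all other secrets itself, and takes block $j$ from a pair of oracles that is either $(A_{s_j},B_{s_j})$ or $(\mathcal U,\mathcal U)$.

By Claim 2, it can sample the normalized hybrid without knowing $s_j$. It picks a term uniformly and draws $z$ from that term's product distribution. It accepts with probability equal to the mass of the attached measure on sets, divided by a fixed upper bound on these masses. It then draws $S$ from that measure. The acceptance probability is $\Omega(1/n_e)$, so polynomially many trials suffice except with probability $2^{-n}$.

By Lemma 5.1(c), the replacement steps together contribute advantage $n^{-\omega(1)}$. The other steps contribute at most $2^{O(n^\beta)}\cdot O(n2^{-n})$. This proves (a).

**(b)** Write $g=\sum_{|U|\le m-1}g_U(x)1_{U\subseteq S}$. Möbius inversion gives $|g_U|\le2^m$, and there are $n^{O(1)}$ terms. Each term depends on $S$ only through $S\cap Q$ for some $Q$ of size $m-1$. Each step covered by Claim 1 therefore changes the integral of $g$ by $n^{O(1)}2^{-n}$.

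In the replacement step for expert $j$, fix the other secrets and integrate out $S$ and the other blocks. By Claim 2, we are left with at most $n_e+1$ functions of $z_j$ that are bounded by $O(1)$ and do not depend on $s_j$. By Lemma 5.1(d), the expected absolute change is $n^{O(1)}2^{-n/2}$.

Summing over all steps and normalizing gives a total of $n^{O(1)}2^{-n/2}\le2^{-n/3}$. ∎

### C.5. Proofs of Theorems 4.1 and 4.2

Under $\mathcal D_0$, every router has accuracy $O(1/K)=O(n^{-10m})$. This is $o(n_e^{-0.9})$, since $n_e^{0.9}=O(n^{9m+0.9})$.

*Proof of Theorem 4.1.* Since $\log N=n^{1/2+o(1)}$, both the learner and the feature map run in time $2^{O(n^\beta)}$ for some $\beta<1$. Append one round in which the learner evaluates the expert selected by its final router, and outputs $1$ if that expert is correct. The probability of output $1$ is its expected accuracy. By adding unused evaluations, we may assume that it evaluates exactly $m-1$ distinct experts in every round.

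We simulate one round with a view oracle. Pick a uniformly random set $Q$ of size $m-1$, obtain $(z,S\cap Q)$, and run a copy of the learner with fresh coins. If it asks about an expert outside $Q$, discard the copy and repeat.

For each value of $z$, $S$ and the coins, exactly one $Q$ leads to acceptance. The accepted round therefore has exactly the correct distribution. Capping the number of trials at $n\binom{n_e}{m-1}$ introduces an error of at most $e^{-n}$ per round.

The whole simulation takes time $2^{O(n^\beta)}$. By Lemma 5.4(a), the expected accuracy on $\mathcal D_{\mathbf s}$ is at most $O(1/K)+n^{-\omega(1)}\le n_e^{-0.9}$. ∎

*Proof of Theorem 4.2.* For large $n$, we have $\Theta\le2^{n/9}$. Let the oracle answer $\mathbb E_{\mathcal D_0}g$ whenever this is within tolerance, and the true mean otherwise.

Fix the algorithm's coins and run it with the answers of $\mathcal D_0$. This determines at most $\Theta$ queries and a router $r_0$, none of which depends on $\mathbf s$. By Lemma 5.4(b) and Markov's inequality, the actual run differs from this one with probability at most $\Theta^22^{-n/3}\le2^{-n/9}$.

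The accuracy of $r_0$ is the mean of $1-c_{\mathsf r_0(x)}$, which is a query of degree $1\le m-1$. Applying Lemma 5.4(b) once more, the expected accuracy is at most $O(1/K)+2^{-n/3}+2^{-n/9}\le n_e^{-0.9}$. ∎
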